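# Monte-Carlo Policy Gradient Solves Parametric Robust MDPs in Dimension-Free Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the sampling noise of Monte-Carlo gradients suffices to solve parametric robust Markov decision processes to global optimality. Wang, Xu, Ho, and Petrik (2024) introduced entropy and Gaussian mixture transition kernels, together with Monte-Carlo mirror methods for which they anticipated only local convergence. We prove that, with a constant step size and one update per episode, each loop of their method visits a globally $\epsilon$-optimal parameter within $(2/\epsilon)\exp(24\Lambda/\epsilon)$ episodes in expectation. Up to a constant, $\Lambda$ is the product of the horizon, the squared feature norm, and the squared radius of the parameter set. The bound does not involve the numbers of states, actions, or parameters, and it requires no rectangularity, realizability, or coverage. The exponent $\Lambda/\epsilon$ is optimal up to a constant factor: unconditionally for policy optimization with a worst-case oracle, and under Gap-ETH for robust policy evaluation. The exact-gradient method, in contrast, can remain suboptimal forever.

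## 1 Introduction

Robust Markov decision processes (RMDPs) evaluate a policy under the worst transition kernel in an ambiguity set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Dynamic programming solves them when this set is rectangular. Without rectangularity, even evaluating a fixed policy is NP-hard (Wiesemann et al., 2013).

For large and continuous problems, Wang et al. (2024) parameterize both the policy and the kernel. Their kernels share parameters across states, so the resulting ambiguity sets are generally not rectangular. They also replace exact gradients by estimates from single episodes. This gives *Monte-Carlo Transition Mirror Ascent* (MCTMA) for the inner maximization and *Robust Monte-Carlo Policy Mirror Descent* (RMCPMD) for the whole problem. They introduce sampling to save computation and regard its variance as a drawback.

This paper asks whether these Monte-Carlo methods have a *global* guarantee that their exact counterparts lack. We show that they do.

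Our first contribution is a dimension-free guarantee for the outer loop. For log-linear policies and an arbitrary ambiguity set, RMCPMD comes within $\epsilon$ of the best robust value in the class after $(2/\epsilon)e^{24\Lambda/\epsilon}$ iterations in expectation (Theorem 5).

Our second contribution is the same guarantee for MCTMA, for entropy kernels with fixed temperatures and for Gaussian mixtures with recorded component labels (Theorem 6). Together, the two loops solve the RMDP from simulation alone. With larger exponents, we also cover free temperatures (Theorem 8) and the original within-episode updates (Theorem 9).

Our third contribution is a pair of matching lower bounds (Theorems 10 and 11). The exponent has the right dependence on horizon, radius, and accuracy simultaneously.

Section 2 discusses prior work and Section 3 sets up the model. Sections 4 and 5 treat the outer and inner loops, and Section 6 proves the lower bounds.

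We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector, and $\mathrm{KL}$ for relative entropy. Throughout, $\epsilon\in(0,1)$.

## 2 Related Work

The closest result is due to Li, Kuhn, and Sutter (2023, Theorem 3.5). They solve non-rectangular policy evaluation globally by projected Langevin dynamics. For affine kernels with $d$ parameters, their iteration bound is $c_2\exp(c_3d^{\,b})/\epsilon^{a}$, where $a>4$ and $b>1$. Our bounds concern the nonlinear kernels of Wang et al. (2024), use no injected noise, and do not depend on $d$. Dimension-dependent methods remain preferable when $d$ is small and high accuracy is needed.

For the outer problem, Kitamura et al. (2026) refute the subgradient dominance claimed by Wang et al. (2023) for general ambiguity sets. They exhibit suboptimal strict local minima and prove NP-hardness. We use none of the convergence theorems of Wang et al. (2023, 2024).

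In non-robust problems, global guarantees for REINFORCE (Williams, 1992) and related methods typically need structure. Examples are tabular policies (Mei et al., 2024), small transfer error (Agarwal et al., 2021), and a margin (Mousavi-Hosseini and Erdogdu, 2026). For general non-convex objectives, Raginsky et al. (2017) give dimension-dependent Langevin bounds, and Muzellec et al. (2022) give dimension-free ones using injected noise and regularization. Azizian et al. (2025) characterize the global hitting time of stochastic gradient descent on a fixed landscape as the step size vanishes. Our bounds are non-asymptotic and uniform over instances.

Several tools below are classical. The link between rewards and weighted log-likelihoods appears in Dayan and Hinton (1997), and exponential potentials for hitting times in Hajek (1982). We move the gradient variance to the optimum as in Bach and Moulines (2011), and we treat incremental steps as in Nedić and Bertsekas (2001). The oracle lower bound hides an optimum in the manner of Nemirovski and Yudin (1983).

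## 3 The Model

### 3.1 Robust Markov Decision Processes

We consider a finite or continuous state space, finite action sets that may depend on the state, costs $c_{sas'}\in[0,1]$, and any initial distribution. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. We normalize the objective to lie in $[0,1]$:
$$J(\pi,p):=(1-\gamma)\,\mathbb E_{\pi,p}\sum_{t\ge0}\gamma^t c_{s_ta_ts_{t+1}}.$$
For an ambiguity set $\mathcal P$ and policies $\pi^\theta$, $\theta\in\Theta$, let
$$\Phi(\theta):=\sup_{p\in\mathcal P}J(\pi^\theta,p),\qquad \Phi^\star:=\min_{\theta\in\Theta}\Phi(\theta).$$

An *episode* consists of the first $N$ transitions, where $N$ is drawn independently with $\Pr(N=n)=(1-\gamma)\gamma^{n-1}$. Let $C$ be the cost of its last transition. Then $\mathbb EC=J(\pi,p)$, $\mathbb EN=H$, and $\mathbb EN^2\le2H^2$.

### 3.2 Parametric Policies and Transitions

Given bounded features $\zeta$ and $\phi$, Wang et al. (2024) use three families.

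- *Log-linear policies:* $\pi^\theta_{sa}\propto\exp(\theta^\top\zeta(s,a))$.
- *Entropy kernels:* $p^\xi_{sas'}\propto\bar p_{sas'}\exp(\eta^\top\phi(s')/\lambda_{sa})$. Here $\bar p$ is a nominal kernel, $\xi=(\eta,\lambda)$, and we call $\lambda_{sa}:=\lambda^\top\zeta(s,a)$ the temperature.
- *Gaussian mixture kernels:* a label $m$ is drawn with probability $\omega_m$, and then $s'\sim\mathcal N(\eta_m^\top\zeta(s,a),\sigma_m^2)$. Here $\xi=(\omega,\eta_1,\dots,\eta_M)$.

Each family gives the density $q^x(o\mid z)$ of an outcome $o$ in a context $z$. The parameter $x$ ranges over a compact convex set $\mathcal X\subset\mathbb R^d$, which is $\Theta$ for policies and $\Xi$ for kernels.

**Definition 1.** A family is *$B$-regular* if its support does not depend on $x$ and the following hold.

1. Each $x\mapsto\log q^x(o\mid z)$ agrees on $\mathcal X$ with a concave function $f_{zo}:\mathbb R^d\to\mathbb R$ whose gradient is $B^2$-Lipschitz.
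2. For every $z$ and $x\in\mathcal X$, if $o\sim q^x(\cdot\mid z)$, then $\mathbb E\nabla f_{zo}(x)=0$ and $\mathbb E\|\nabla f_{zo}(x)\|^2\le B^2$.

**Lemma 2.** *The following families are $B$-regular:*

1. *log-linear policies, with $B=\sup\|\zeta\|$;*
2. *entropy kernels with parameter $\eta$ and fixed temperatures $\lambda_{sa}\ge\lambda_->0$, with $B=\sup\|\phi\|/\lambda_-$;*
3. *Gaussian mixtures with outcome $o=(m,s')$ and weights $\omega_m\ge\omega_->0$, with $B^2=\omega_-^{-2}+\sup\|\zeta\|^2/\min_m\sigma_m^2$.*

*Proof.* The first two are exponential families whose sufficient statistic has norm at most $B$. The score is the centered statistic, and the Hessian is minus its covariance.

For the third, let $\widetilde{\log}$ be the logarithm continued by its tangent line to the left of $\omega_-$. Take
$$f=\widetilde{\log}\,\omega_m+1-\sum_j\omega_j+\log\mathcal N(s';\eta_m^\top\zeta,\sigma_m^2).$$
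This function is concave and has the stated smoothness. Its $\omega$-gradient is $e_m/\omega_m-\sum_je_j$, which is centered with second moment at most $\sum_j1/\omega_j\le\omega_-^{-2}$. Given $m$, its $\eta$-gradient is centered with second moment $\|\zeta\|^2/\sigma_m^2$. ∎

Let $D$ be the Bregman divergence of a continuously differentiable, 1-strongly convex function on $\mathcal X$. Define
$$\operatorname{Mir}(x,g):=\operatorname*{arg\,max}_{u\in\mathcal X}\{\langle g,u\rangle-D(u,x)\},\qquad \Omega:=\max_{x,y\in\mathcal X}D(y,x).$$
The *size* of a $B$-regular family is
$$\Lambda:=HB^2\Omega.$$
For Euclidean steps on a ball of radius $\kappa$, the size is $2HB^2\kappa^2$ in every dimension.

Fix the other player's policy or kernel, and let $P_x$ be the law of an episode under parameter $x$. Write $f_i$ for the function $f_{zo}$ of step $i$, and let $\ell:=\sum_{i=0}^{N-1}f_i$. The scores are martingale differences and $N$ is independent of the trajectory, so
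$$\frac{dP_y}{dP_x}=e^{\ell(y)-\ell(x)},\qquad \mathbb E_x\nabla\ell(x)=0,\qquad \mathbb E_x\|\nabla\ell(x)\|^2\le HB^2.\tag{1}$$
Smoothness then gives $\mathrm{KL}(P_x\|P_y)\le HB^2\|x-y\|^2/2$. By Pinsker's inequality, $J$ and $\Phi$ are continuous in the parameters, and their optima are attained.

## 4 Robust Monte-Carlo Policy Mirror Descent

We first analyze RMCPMD in episodic form. The return is the translated terminal cost, and the increments from one episode are added into a single step. Section 5.3 treats the original form.

> **Algorithm 1 (RMCPMD, episodic form).** Input: $\theta_0\in\Theta$ and a step size $\alpha$. For $t=0,1,\dots$:
> 1. Obtain a kernel $p_t\in\mathcal P$ from the inner loop.
> 2. Sample one episode under $\pi^{\theta_t}$ and $p_t$.
> 3. Set $\theta_{t+1}=\operatorname{Mir}\big(\theta_t,\ \alpha(2-C)\nabla\ell(\theta_t)\big)$.

The vector $(2-C)\nabla\ell(\theta_t)$ is the usual unbiased estimate of $-\nabla_\theta J$.

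### 4.1 Exponential Progress

Since $J$ is not convex, a step can increase the expected distance to a better parameter. The key lemma shows that a suitable *exponential* of the distance improves nevertheless, however far away the better parameter is.

**Lemma 3.** *Consider a $B$-regular family. Let $G\in[1,2]$ be a function of the episode, and let $F(x):=\mathbb E_xG$. For $\beta>0$, set $x^+:=\operatorname{Mir}(x,\beta G\nabla\ell(x))$. Then, for all $x,y\in\mathcal X$,*
$$\mathbb E_x\exp\left(\frac{D(y,x)-D(y,x^+)}{\beta}\right)\ \ge\ 1+F(y)-F(x)-12\beta HB^2.$$

*Proof.* Let $Y$ denote the exponent and let $L:=e^{\ell(y)-\ell(x)}$. Lemma 12 and $G\le2$ give
$$Y\ge G\Big(\langle\nabla\ell(x),y-x\rangle-\beta\|\nabla\ell(x)\|^2\Big).\tag{2}$$
The function $\ell$ is concave on $\mathbb R^d$ with an $NB^2$-Lipschitz gradient. It therefore satisfies the co-coercivity inequality (Beck, 2017, Theorem 5.8)
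$$\langle\nabla\ell(x),y-x\rangle\ge\log L+\frac{\|\nabla\ell(x)-\nabla\ell(y)\|^2}{2NB^2}.$$
Also, $\|\nabla\ell(x)\|^2\le2\|\nabla\ell(x)-\nabla\ell(y)\|^2+2\|\nabla\ell(y)\|^2$. On the event $\{4\beta NB^2\le1\}$, these inequalities yield
$$Y\ge G\big(\log L-2\beta\|\nabla\ell(y)\|^2\big).$$

Define
$$W:=\mathbf 1\{4\beta NB^2\le1\}\exp\big(-2\beta\|\nabla\ell(y)\|^2\big)\in[0,1].$$
Since $G\ge1$, Bernoulli's inequality gives, for every episode,
$$e^Y\ge(WL)^G\ge1+G(WL-1).$$
Taking expectations and changing measure by (1), we obtain
$$\mathbb E_xe^Y\ge1+\mathbb E_y[GW]-F(x)\ge1+F(y)-F(x)-2\,\mathbb E_y[1-W].$$
Finally, Markov's inequality and (1) give
$$\mathbb E_y[1-W]\le\Pr(4\beta NB^2>1)+2\beta\,\mathbb E_y\|\nabla\ell(y)\|^2\le6\beta HB^2.\qquad∎$$

The next lemma converts such progress into a hitting time.

**Lemma 4.** *Let $x_t\in\mathcal X$ be adapted to a filtration $(\mathcal F_t)$, let $\tau$ be a stopping time, and let $y\in\mathcal X$ and $\mu,\nu>0$. Suppose that, on $\{\tau>t\}$,*
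$$\mathbb E\big[e^{\mu(D(y,x_t)-D(y,x_{t+1}))}\mid\mathcal F_t\big]\ge1+\nu.$$
*Then $\mathbb E\tau\le T_0:=e^{\mu\Omega}/\nu$, and $\Pr(\tau>k\lceil2T_0\rceil)\le2^{-k}$ for all integers $k\ge1$.*

*Proof.* The potential $Z_t:=e^{-\mu D(y,x_t)}$ lies in $[e^{-\mu\Omega},1]$. Before time $\tau$, its conditional expected increment is at least $\nu Z_t\ge1/T_0$. Hence
$$1\ge\mathbb E[Z_{\tau\wedge T}-Z_0]\ge\mathbb E[\tau\wedge T]/T_0,$$
and we let $T\to\infty$. The same argument started at time $t$ gives $\mathbb E[\tau-t\mid\mathcal F_t]\le T_0$ on $\{\tau>t\}$. Applying Markov's inequality to consecutive blocks of length $\lceil2T_0\rceil$ proves the tail bound. ∎

### 4.2 Global Optimality

**Theorem 5.** *Let the policy family be $B$-regular with size $\Lambda$, and let $\mathcal P$ be arbitrary. Run Algorithm 1 with $\alpha=\epsilon/(24HB^2)$, where each $p_t\in\mathcal P$ may depend on the past. Let $\tau$ be the first $t$ with $J(\pi^{\theta_t},p_t)\le\Phi^\star+\epsilon$. Then*
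$$\mathbb E\tau\le T_0:=\frac2\epsilon\exp\Big(\frac{24\Lambda}{\epsilon}\Big),\qquad \Pr(\tau>k\lceil2T_0\rceil)\le2^{-k}.$$
*If the inner loop always returns a kernel within $\epsilon'$ of the worst case, then $\Phi(\theta_\tau)\le\Phi^\star+\epsilon+\epsilon'$.*

*Proof.* Let $\theta^\star$ minimize $\Phi$. Let $\mathcal F_t$ contain everything that precedes episode $t$, including $p_t$. Apply Lemma 3 with kernel $p_t$, $G=2-C$, $x=\theta_t$, and $y=\theta^\star$. On $\{\tau>t\}$,
$$F(y)-F(x)=J(\pi^{\theta_t},p_t)-J(\pi^{\theta^\star},p_t)\ge J(\pi^{\theta_t},p_t)-\Phi^\star>\epsilon.$$
Since $12\alpha HB^2=\epsilon/2$, Lemma 4 applies with $\mu=1/\alpha$ and $\nu=\epsilon/2$. The last claim follows from $\Phi(\theta_\tau)\le J(\pi^{\theta_\tau},p_\tau)+\epsilon'$. ∎

The potential in this proof does not depend on the kernel. This is why the kernel may change freely between iterations, and why no mismatch coefficient appears.

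## 5 Solving the Inner Loop

We now fix a policy $\pi$ and consider $J^\star:=\max_{\xi\in\Xi}J(\pi,p^\xi)$. The episodic form of MCTMA samples one episode under $\pi$ and $p^{\xi_t}$, and sets
$$\xi_{t+1}=\operatorname{Mir}\big(\xi_t,\ \beta(1+C)\nabla\ell(\xi_t)\big).\tag{3}$$
Let $\xi^\star$ be a maximizer, and let $\tau$ be the first $t$ with $J(\pi,p^{\xi_t})\ge J^\star-\epsilon$.

### 5.1 Global Optimality: Regular Kernels

**Theorem 6.** *Let the kernel family be $B$-regular with size $\Lambda$, and let $\beta=\epsilon/(24HB^2)$. Then $\tau$ satisfies both bounds of Theorem 5.*

*Proof.* Apply Lemma 3 with $G=1+C$ and $y=\xi^\star$. Then apply Lemma 4 with $\mu=1/\beta$ and $\nu=\epsilon/2$. ∎

For mixtures, the theorem uses the score of the pair $(m,s')$, which the simulator draws anyway. Wang et al. (2024) use the score of $s'$ alone. The two agree for a single component, as in their experiments, but in general the label matters. Take two components with equal fixed weights, variances, constraint sets, and initial parameters. Euclidean steps with the marginal score keep them identical forever, so they never produce a bimodal kernel.

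Selecting iterates by simulation gives a complete algorithm.

**Corollary 7.** *Let the policy and kernel families be regular with sizes $\Lambda_\Theta$ and $\Lambda_\Xi$, and let $\mathcal P=\{p^\xi:\xi\in\Xi\}$. With probability at least $1-\delta$, one can find $\hat\theta$ with $\Phi(\hat\theta)\le\Phi^\star+4\epsilon$ using*
$$\exp\big(24(\Lambda_\Theta+\Lambda_\Xi)/\epsilon\big)\cdot\operatorname{poly}\big(\Lambda_\Theta,\Lambda_\Xi,1/\epsilon,\log(1/\delta)\big)$$
*episodes and mirror steps.*

*Proof.* Set
$$T=\Big\lceil\tfrac4\epsilon e^{24\Lambda_\Theta/\epsilon}\Big\rceil\Big\lceil\log_2\tfrac3\delta\Big\rceil,\qquad K=\Big\lceil\tfrac4\epsilon e^{24\Lambda_\Xi/\epsilon}\Big\rceil\Big\lceil\log_2\tfrac{3(T+1)}\delta\Big\rceil.$$
At each outer iteration $t\le T$, run $K$ steps of (3). Estimate the value of each of the $K+1$ inner iterates by averaging $C$ over $\lceil\log(6(T+1)(K+1)/\delta)/(2\epsilon^2)\rceil$ fresh episodes. Let $p_t$ be the iterate with the largest estimate, and call that estimate $\hat\Phi_t$. Output the $\theta_t$ with the smallest $\hat\Phi_t$.

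By Hoeffding's inequality and Theorems 5 and 6, each of the following fails with probability at most $\delta/3$:

- all estimates are $\epsilon$-accurate;
- every inner run contains an $\epsilon$-optimal iterate;
- some $t\le T$ has $J(\pi^{\theta_t},p_t)\le\Phi^\star+\epsilon$.

When all three hold, $\Phi(\theta_t)\le\hat\Phi_t+2\epsilon$ for every $t$, and $\min_t\hat\Phi_t\le\Phi^\star+2\epsilon$. ∎

### 5.2 Global Optimality: Free Temperatures

When $\lambda$ also varies, the log-likelihood of the entropy kernel need not be concave. A dimension-free bound still holds. We use the following consequence of Jensen's inequality, valid for any $P_u$-integrable $Y$:
$$\log\mathbb E_xe^{Y}=\log\mathbb E_u\Big[e^Y\frac{dP_x}{dP_u}\Big]\ge\mathbb E_uY-\mathrm{KL}(P_u\|P_x).\tag{4}$$

**Theorem 8.** *Consider the entropy kernel with $\xi=(\eta,\lambda)$, and suppose $0<\lambda_-\le\lambda_{sa}\le\chi\lambda_-$ on $\Xi$. Let*
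$$b:=\frac{2\sup\|\phi\|}{\lambda_-}\Big(1+\frac{\sup\|\eta\|\,\sup\|\zeta\|}{\lambda_-}\Big),\qquad A:=\chi(1+\epsilon^{-2}).$$
*Then (3) with $\beta=1/(2AH^2b^2)$ satisfies $\mathbb E\tau\le\exp(8\chi^2H^2b^2\Omega/\epsilon^4)$.*

*Proof.* Suppose $J(\pi,p^\xi)<J^\star-\epsilon$. By Pinsker's inequality, $K:=\mathrm{KL}(P_{\xi^\star}\|P_\xi)\ge2\epsilon^2$.

Let $\tilde\phi$ be $\phi(s')$ minus its mean under $p^\xi_{sa}$. The score of one transition is
$$\nabla f(\xi)=\big(\tilde\phi/\lambda_{sa},\ -\zeta(s,a)\,\eta^\top\tilde\phi/\lambda_{sa}^2\big),$$
and its norm is at most $b$. Concavity in the natural parameter $\eta/\lambda_{sa}$ gives
$$\langle\nabla f(\xi),\xi^\star-\xi\rangle=\frac{\lambda^\star_{sa}}{\lambda_{sa}}\Big\langle\tilde\phi,\frac{\eta^\star}{\lambda_{sa}^\star}-\frac{\eta}{\lambda_{sa}}\Big\rangle\ge\frac{\lambda^\star_{sa}}{\lambda_{sa}}\log\frac{p^{\xi^\star}_{sas'}}{p^\xi_{sas'}}.$$
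Under $p^{\xi^\star}_{sa}$, the right side has mean at least $\mathrm{KL}(p^{\xi^\star}_{sa}\|p^\xi_{sa})/\chi$.

Set $Y:=\langle\nabla\ell(\xi),\xi^\star-\xi\rangle-\beta\|\nabla\ell(\xi)\|^2$. The chain rule for relative entropy and $\mathbb EN^2\le2H^2$ give $\mathbb E_{\xi^\star}Y\ge K/\chi-2\beta H^2b^2$. Hence (4) yields
$$\log\mathbb E_\xi e^{AY}\ge K/\epsilon^2-1\ge1.$$

Inequality (2) does not use concavity, so one step decreases $D(\xi^\star,\cdot)$ by at least $\beta GY$, where $G=1+C$. Moreover,
$$e^{AGY}\ge\min\{e^{AY},e^{2AY}\}\ge e^{AY}-\tfrac14,$$
and the last expression has mean greater than 2. Lemma 4 therefore applies with $\nu=1$ and $\mu=A/\beta\le8\chi^2H^2b^2/\epsilon^4$. ∎

### 5.3 Within-Episode Updates

The original MCTMA and RMCPMD use discounted returns-to-go and take one mirror step per transition. Sample a trajectory of fixed length $n$ under $x$, with rewards $R_0,\dots,R_{n-1}\in[0,1]$. Starting from $x^0=x$, set
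$$x^{i+1}=\operatorname{Mir}\big(x^i,\beta W_i\nabla f_i(x^i)\big),\qquad W_i:=(1-\gamma)\sum_{t=i}^{n-1}\gamma^tR_t,\tag{5}$$
and continue from $x^n$. When the rewards are the costs, this is the original MCTMA. When they are one minus the costs, it is the original policy update with costs translated by $-1$.

**Theorem 9.** *Consider a $B$-regular family. Let $n=\lceil H\log(4/\epsilon)\rceil$, $b=B+B^2\sqrt{2\Omega}$, and $\beta=\epsilon/(4n^2b^2)$. If (5) replaces the update in Theorem 5 or Theorem 6, then*
$$\mathbb E\tau\le\exp\big(8(1+nB^2\Omega)\,n^2b^2\Omega/\epsilon^2\big).$$

The proof is in Appendix B. It applies (4) at an intermediate point between the current and the optimal parameter.

## 6 Lower Bounds

We now show that the exponent $\Lambda/\epsilon$ in Theorems 5 and 6 is optimal. Both proofs use the following construction.

Fix $H\ge8$, $\Lambda>0$, and an integer $d\ge\Lambda$. Let $\mathcal X=[-w,w]^d$ with $w^2=\Lambda/(2Hd)$. With Euclidean steps and $B=1$, the size is exactly $\Lambda$. Let $k$ be the largest odd integer not exceeding $H/8$. Then $k\ge H/24$ and
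$$\Gamma:=\gamma^{2k+1}\ge1-(2k+1)/H\ge\tfrac12.$$

A *test* is a triple $(i,j,\varsigma)$ with $i,j\in\{0,\dots,d\}$ and $\varsigma=\pm1$. The process runs as follows.

1. The first transition draws a test from a given distribution.
2. The next $2k$ transitions produce two blocks of $k$ independent signs, with indices $i$ and $j$. In a block with index $l\ge1$, each sign is $\pm1$ with probability proportional to $e^{\pm x_l}$. In a block with index 0, all signs are $+1$.
3. The process is then absorbed and pays $(1+\varsigma M_1M_2)/2$ per step, where $M_1$ and $M_2$ are the majorities of the blocks. All earlier costs are zero.

A state records the test, the time, the two running sums, and the latest sign. There are $\operatorname{poly}(d,k)$ states.

The signs can be produced in two ways, both with $B=1$. They can be the actions of a log-linear policy with features $\pm e_l$, all other states having one action. They can also be transitions of an entropy kernel with one action, unit temperature, and fair nominal coins. In that case $\phi(s')=\pm e_l$ if $s'$ is entered with sign $\pm1$ in a block of index $l\ge1$, and $\phi(s')=0$ otherwise.

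Let $\psi(x_l)$ be the expected majority of a block with index $l\ge1$, and let $r:=\psi(w)$. Since $kw^2\le1$, Lemma 13 gives
$$r^2\ge\frac{kw^2}{16}\ge\frac{\Lambda}{768\,d}.\tag{6}$$
By the same lemma, $y_l:=\psi(x_l)/r$ defines a bijection from $\mathcal X$ onto $[-1,1]^d$. Writing $\psi_l=ry_l$ and $\psi_0=1$, we have
$$J=\frac\Gamma2+\frac\Gamma2\,\mathbb E_{(i,j,\varsigma)}[\varsigma\,\psi_i\psi_j].\tag{7}$$

### 6.1 The Outer Loop

A *worst-case oracle* receives $\theta\in\Theta$ and returns a complete kernel that maximizes $J(\pi^\theta,\cdot)$ over $\mathcal P$. The algorithm knows everything except $\mathcal P$ and has unlimited computation.

**Theorem 10.** *Let $H\ge8$, $\Lambda\ge1$, and $\epsilon\le10^{-5}$. There is a family of finite RMDPs with a common log-linear policy class of size $\Lambda$ for which the following holds. If a randomized algorithm makes at most $T$ oracle calls and, on every member, outputs an $\epsilon$-optimal $\theta\in\Theta$ with probability at least $1/2$, then*
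$$T+1\ge\tfrac12\exp\Big(\frac{\Lambda}{8\cdot10^5\,\epsilon}\Big).$$
*The ambiguity sets can be taken convex, compact, and $(s,a)$-rectangular.*

*Proof.* Let $d=\lfloor\Lambda/(50000\,\epsilon)\rfloor$, so that $d\ge\Lambda/(10^5\epsilon)\ge\Lambda$. For $z\in[-1,1]^d$, let $p_z$ be the kernel that picks $i$ uniformly from $\{1,\dots,d\}$ and then draws the test

- $(i,i,-1)$ with probability $1/4$;
- $(i,0,\varsigma)$ with probability $1/2$, where $\mathbb E\varsigma=rz_i$;
- $(0,0,\varsigma)$ with probability $1/4$, where $\mathbb E\varsigma=-r^2z_i^2$.

By (7),
$$J(\pi^\theta,p_z)=\frac\Gamma2-\frac{\Gamma r^2}{8d}\|y-z\|^2.\tag{8}$$

For $v\in\{\pm1\}^d$, define
$$\mathcal Z_v:=\{z\in[-1,1]^d:\langle z,v\rangle\le d/2\},\qquad \mathcal P_v:=\operatorname{conv}\{p_z:z\in\mathcal Z_v\}.$$
Only one row of the kernel is uncertain, so $\mathcal P_v$ is $(s,a)$-rectangular. The objective is affine in that row. Hence, if $y\in\mathcal Z_v$, the unique worst-case kernel is $p_y$ and $\Phi(\theta)=\Gamma/2$.

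The point $y=v$ has distance at least $\sqrt d/2$ from $\mathcal Z_v$. By (6) and (8),
$$\frac\Gamma2-\Phi^\star\ge\frac{\Gamma r^2}{32}\ge\frac{\Lambda}{49152\,d}>\epsilon.$$
Thus no point of $\mathcal Z_v$ is $\epsilon$-optimal.

Fix the algorithm's random seed and answer every query $y$ with $p_y$. This determines at most $T+1$ points, counting the output, independently of $v$. If they all lie in $\mathcal Z_v$, the run on $\mathcal P_v$ is identical and fails. For uniform $v$, Hoeffding's inequality gives $\Pr(\langle y,v\rangle>d/2)\le e^{-d/8}$ for each point. The average success probability is therefore at most $(T+1)e^{-d/8}$. ∎

These instances also separate exact from sampled gradients. By (8), the exact policy gradient at the worst-case kernel vanishes throughout $\mathcal Z_v$. The exact double-loop method started there, for instance at $\theta=0$, never moves under any step sizes. Algorithm 1 needs $\exp(O(\Lambda/\epsilon))$ iterations, which is optimal up to the constant in the exponent.

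### 6.2 The Inner Loop

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) in the following form. Consider 3-CNF formulas with $n$ clauses, each on three distinct variables. There are constants $c_0,\delta_0>0$ such that no bounded-error algorithm running in time $O(e^{c_0n})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta_0n$ clauses.

**Theorem 11.** *Under Gap-ETH, there is $c>0$ for which the following holds. Fix rationals $H\ge8$ and $\kappa>0$, and let $\Lambda=2H\kappa^2$. No bounded-error algorithm approximates $J^\star$ within a given $\epsilon$ in time $e^{c\Lambda/\epsilon}\operatorname{poly}(\text{input length})$ on finite entropy kernels of size $\Lambda$. This holds even with one action, unit temperature, and an $\ell_\infty$-ball $\Xi$.*

*Proof.* We use the standard reduction to not-all-equal constraints. Encode true as $+1$ and false as $-1$. Add one global variable $g$ and one variable $u$ per clause. Replace a clause with literals $l_1,l_2,l_3$ by the triples $(l_1,l_2,u)$ and $(-u,l_3,g)$. When $g=-1$, some value of $u$ makes both triples non-constant exactly when the clause is satisfied.

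Let $d$ be the smallest perfect square that is at least $4n+1$. Then $d\le20n$, $w=\kappa/\sqrt d$ is rational, and $d\ge\Lambda$ for large $n$. Identify the variables with coordinates of $y$. Let $Q(y)$ be the average, over the $6n$ pairs inside the triples, of minus the product of the pair.

The function $Q$ is even and multilinear, so its maximum over $[-1,1]^d$ is attained at a vertex with $g=-1$. At a vertex, a non-constant triple contributes $1/(6n)$ and a constant one contributes $-3/(6n)$. Hence $\max Q=1/3$ in the satisfiable case, and $\max Q\le1/3-2\delta_0/3$ in the other.

Each pair defines a test. Drawing these tests uniformly gives $J=\Gamma/2+\Gamma r^2Q(y)/2$ by (7). By (6), the values of $J^\star$ in the two cases differ by at least
$$\frac{\Gamma r^2\delta_0}{3}\ge\frac{\delta_0\Lambda}{4608\,d}.$$
The midpoint of this gap can be computed to inverse-polynomial accuracy in polynomial time. An approximation within $\epsilon=\delta_0\Lambda/(10^4d)$ therefore distinguishes the cases. It would take time $\exp(2\cdot10^5cn/\delta_0)\operatorname{poly}(n)$, which contradicts Gap-ETH for small $c$. ∎

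## 7 Conclusion

Monte-Carlo mirror methods for parametric RMDPs have global guarantees that do not depend on dimension. For regular families and episodic updates, the exponent $\Lambda/\epsilon$ is optimal in the outer loop and, under Gap-ETH, in the inner loop. The guarantees concern the best iterate and the best parameter in the given class, and we make no claim about the last iterate. We do not know whether the larger exponents in Theorems 8 and 9 are necessary.

## Appendix A. Auxiliary Lemmas

Both lemmas are standard.

**Lemma 12.** *If $x^+=\operatorname{Mir}(x,g)$, then $\|x^+-x\|\le\|g\|$, and for all $y\in\mathcal X$,*
$$D(y,x)-D(y,x^+)\ge\langle g,y-x\rangle-\tfrac12\|g\|^2.$$

*Proof.* The optimality condition for $x^+$ reads
$$\langle g,y-x^+\rangle\le D(y,x)-D(y,x^+)-D(x^+,x).$$
Taking $y=x$ gives $\|x^+-x\|^2\le\langle g,x^+-x\rangle$, which proves the first claim. For the second, add $\langle g,x^+-x\rangle\le\frac12\|g\|^2+D(x^+,x)$. ∎

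**Lemma 13.** *Let $k$ be odd, and let $\psi(u)$ be the expected majority of $k$ independent signs with mean $\tanh u$. Then $\psi$ is odd, continuous, and strictly increasing, and $\psi(u)\ge\sqrt k\,u/4$ for $0\le u\le1/\sqrt k$.*

*Proof.* Oddness follows by symmetry. Write $k=2j+1$. The derivative of the expected majority with respect to the mean of one sign is the probability that the others tie. Therefore
$$\psi'(u)=k\binom{2j}{j}4^{-j}(\cosh u)^{-(k+1)}>0.$$
We have $\binom{2j}j4^{-j}\ge1/\sqrt{2k}$ and $\cosh u\le e^{u^2/2}$. For $u^2\le1/k$, this gives $\psi'(u)\ge\sqrt k/(\sqrt2\,e)\ge\sqrt k/4$. ∎

## Appendix B. Deferred Proof for Section 5

*Proof of Theorem 9.* In this proof, $P_x$ is the law of $n$ transitions and $F_n(x):=\mathbb E_xW_0$. Let $x$ be an iterate before time $\tau$, and let $y$ be the optimal parameter. As in Theorems 5 and 6, the normalized infinite-horizon reward of $y$ exceeds that of $x$ by more than $\epsilon$. Since $\gamma^n\le\epsilon/4$, we have $F_n(y)-F_n(x)\ge3\epsilon/4$.

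Let $x_s:=x+s(y-x)$. Differentiating the likelihood ratio along this segment gives
$$F_n(y)-F_n(x)=\int_0^1\mathbb E_{x_s}\sum_{i<n}W_i\langle\nabla f_i(x_s),y-x\rangle\,ds,$$
where the second-moment bound on the scores justifies Fubini's theorem. Choose $u=x_s$ at which the integrand is at least $3\epsilon/4$. By concavity,
$$\langle\nabla f_i(x),y-x\rangle\ge\langle\nabla f_i(u),y-x\rangle.$$

Let $b_i:=\|\nabla f_i(u)\|+B^2\sqrt{2\Omega}$. The diameter of $\mathcal X$ is at most $\sqrt{2\Omega}$, so $b_i$ bounds both $\sup_{\mathcal X}\|\nabla f_i\|$ and $B^2\|y-x\|$. Since $W_i\in[0,1]$, Lemma 12 gives $\|x^i-x\|\le\beta\sum_{j<i}b_j$. Hence
$$\begin{aligned}\langle\nabla f_i(x^i),y-x^i\rangle&\ge\langle\nabla f_i(x),y-x\rangle-2b_i\|x^i-x\|\\&\ge\langle\nabla f_i(u),y-x\rangle-2\beta b_i\sum_{j<i}b_j.\end{aligned}$$
Summing Lemma 12 over the $n$ steps yields
$$Y:=\frac{D(y,x)-D(y,x^n)}{\beta}\ge\sum_{i<n}W_i\langle\nabla f_i(u),y-x\rangle-\beta\Big(\sum_{i<n}b_i\Big)^2.$$
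Minkowski's inequality gives $\mathbb E_u(\sum_ib_i)^2\le n^2b^2$. Thus $\mathbb E_uY\ge\epsilon/2$.

Smoothness and the zero mean of the scores give $\mathrm{KL}(P_u\|P_x)\le nB^2\Omega$. With $A:=2(1+nB^2\Omega)/\epsilon$, inequality (4) gives $\mathbb E_xe^{AY}\ge e>2$. Lemma 4 with $\mu=A/\beta$ and $\nu=1$ completes the proof. ∎
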